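# Rank correlation screening and the spectrum of log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank correlation screening keeps the predictors whose Kendall τ with the response is large, yet the size of the selected model is usually bounded through the Pearson correlation matrix. We ask whether the Kendall and Pearson matrices have comparable spectra when no arcsine law or symmetry condition links their entries, and we answer for all log-concave predictor vectors. First, for every $d$, the sums of the $d$ largest eigenvalues of the Kendall, Spearman and Pearson matrices agree up to universal constants. Hence so do all their unitarily invariant norms. Second, the upper bound extends to arbitrary bounded measurable transformations of the predictors. Third, the usual bound on the model size holds for every response, without a regression model. Last, the agreement is only spectral: in a well-conditioned log-concave linear model, all marginal Kendall correlations can vanish while all marginal Pearson correlations are positive.

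## 1. Introduction

Independence screening reduces an ultra-high dimensional regression by ranking the predictors marginally [Fan and Lv (2008), Fan and Song (2010)]. Its theory has two parts: the active predictors should be kept, and the selected model should be small. For the Pearson correlation the second part is Bessel's inequality. The squared marginal correlations sum to at most $\lambda_{\max}(\Sigma)$, where $\Sigma$ is the correlation matrix of the predictors.

Li, Peng, Zhang and Zhu (2012) introduced robust rank correlation screening (RRCS), which uses the Kendall τ instead. Their Theorem 3 bounds the model size at a threshold of order $n^{-\kappa}$ by $O\{n^{2\kappa}\lambda_{\max}(\Sigma)\}$. It assumes a linear or transformation model, together with symmetry conditions under which every inactive predictor has τ equal to zero. Without such conditions, Bessel's inequality involves the Kendall matrix $T$ of the predictors, not $\Sigma$. This raises the question studied here. *For which designs does the spectrum of $\Sigma$ determine the size of the spectrum of $T$?*

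The existing answers rest on exact formulas. For elliptical distributions, $T_{kl}=(2/\pi)\arcsin\Sigma_{kl}$ [Lindskog, McNeil and Schmock (2003)]. A power series expansion then gives
$$(2/\pi)\lambda_{\max}(\Sigma)\le\lambda_{\max}(T)\le\lambda_{\max}(\Sigma);$$
see Wegkamp and Zhao (2016) and Han and Liu (2017). For pairwise Gaussian predictors, Guo and Zhang (2022) controlled the extreme eigenvalues after arbitrary marginal transformations.

Outside these families, concentration inequalities apply to smooth functions but lose a power of the dimension on indicators. For example, Bobkov and Götze (2010) bound the fluctuations of a sum of $p$ indicators by $p^{2/3}$ under a logarithmic Sobolev inequality. Arnese and Lacker (2026) show that typical low dimensional marginals of suitable log-concave laws are nearly independent, which is a statement about a few coordinates at a time.

We prove a two-sided comparison, in every unitarily invariant norm, for all log-concave distributions. This class allows skewness, polyhedral constraints and singular covariance matrices. To our knowledge, neither direction was known for it, even for the largest eigenvalue.

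The proofs use the recent solution of the Kannan–Lovász–Simonovits (KLS) conjecture [Bizeul, Klartag and Lehec (2026); see also Balasubramanian and Kasiviswanathan (2026)]. The upper bound follows the duality method of Klartag (2009) and Barthe and Klartag (2020). Its new ingredient is a total variation estimate for integrals over parallel hyperplanes, which we obtain from the displacement interpolation of McCann (1997). The lower bound combines a linearization, valid when the correlations are diffuse, with a monotonicity argument for the part of the design where they are not.

Section 2 fixes the notation, Section 3 states the results, and Section 4 gives examples on the role of log-concavity. Section 5 contains final comments. All proofs are in the Appendix.

## 2. Rank correlation matrices and screening

### 2.1. The Kendall, Spearman and Pearson matrices

Let $X=(X_1,\ldots,X_p)^T$ have continuous marginal distribution functions $F_k$, with $EX_k=0$ and $EX_k^2=1$. Primes denote independent copies. Define
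$$
\Sigma_{kl}=EX_kX_l,\qquad S_{kl}=12\operatorname{Cov}\{F_k(X_k),F_l(X_l)\},
$$
$$
T_{kl}=E\{\operatorname{sgn}(X_k-X_k')\operatorname{sgn}(X_l-X_l')\}.
$$
We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. Since $E\{\operatorname{sgn}(X_k-X_k')\mid X\}=2F_k(X_k)-1$, projecting on sums of a function of $X$ and a function of $X'$ gives
$$
\tfrac23S\preceq T. \tag{2.1}
$$

For a positive semidefinite $p\times p$ matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, with $\lambda_j(A)=0$ for $j>p$. Its Ky Fan norms are
$$
\|A\|_{(d)}=\lambda_1(A)+\cdots+\lambda_d(A),\qquad d\ge1.
$$
The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2. Rank correlation screening

For a response $Y$, put $\tau_k=E\{\operatorname{sgn}(X_k-X_k')\operatorname{sgn}(Y-Y')\}$. Given $n\ge2$ independent observations, RRCS selects
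$$
\widehat{\mathcal M}_\gamma=\{k:|\hat\tau_k|>\gamma\},\qquad
\hat\tau_k=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{sgn}(X_{ik}-X_{jk})\operatorname{sgn}(Y_i-Y_j).
$$
In the absence of ties, the statistic $\omega_k$ of Li et al. (2012) equals $\hat\tau_k/4$.

## 3. Spectral and screening properties

We impose one condition on the design and none on the response.

**(C1)** The vector $X$ has a log-concave density on some linear subspace of $\mathbb R^p$, and its coordinates have mean zero and variance one.

The spectra of $S$ and $T$, and the set $\widehat{\mathcal M}_\gamma$, are unchanged by strictly monotone transformations of the coordinates. The results about them therefore cover all such transforms of $X$, however heavy their tails, with $\Sigma$ the latent correlation matrix.

**Theorem 1.** *Under (C1), for every $d\ge1$,*
$$
c\|\Sigma\|_{(d)}\le\tfrac23\|S\|_{(d)}\le\|T\|_{(d)}\le C\|\Sigma\|_{(d)}.
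$$

**Remark 1.** By Ky Fan's dominance theorem, the same inequalities hold in every unitarily invariant norm. In particular,
$$\lambda_1(T)\asymp\lambda_1(\Sigma),\qquad \sum_{k,l}T_{kl}^2\asymp\sum_{k,l}\Sigma_{kl}^2.$$
They also hold for every principal submatrix, because subvectors of $X$ satisfy (C1). The partial sums cannot be replaced by individual eigenvalues. If $X_1,X_2$ are independent standard normal variables and $X_3=(X_1+X_2)/\sqrt2$, then $\lambda_3(\Sigma)=0$ but $\lambda_3(T)=1-1/\sqrt2$.

The upper bound in Theorem 1 needs neither monotonicity nor continuity of the transformation.

**Theorem 2.** *Under (C1), let $f_1,\ldots,f_p:\mathbb R\to[-1,1]$ be measurable, and let $\Sigma_f$ be the covariance matrix of $(f_1(X_1),\ldots,f_p(X_p))$. There is a correlation matrix $Q$ such that*
$$
\Sigma_f\preceq C\,\Sigma\circ Q.
$$
*Consequently, $\|\Sigma_f\|_{(d)}\le C\|\Sigma\|_{(d)}$ for every $d$.*

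**Remark 2.** In the Gaussian case, a factorization of this form comes from the Hermite expansion. Theorem 2 shows that it survives as an inequality for all log-concave laws.

It also controls other screening utilities. For an event $\mathcal E$ of positive probability, let $\Delta_k$ be the total variation distance between the law of $X_k$ and its conditional law given $\mathcal E$. Take $f_k$ to be the sign of the difference of the two densities, so that $\operatorname{Cov}\{f_k(X_k),1_{\mathcal E}\}=2P(\mathcal E)\Delta_k$. Bessel's inequality then gives $\sum_k\Delta_k^2\le C\lambda_1(\Sigma)/P(\mathcal E)$.

We now return to RRCS.

**Theorem 3.** *Under (C1), the following hold.*

(i) *Every response $Y$ satisfies $\sum_k\tau_k^2\le C\lambda_1(\Sigma)$. Some binary response, which is a function of $X$, satisfies $\sum_k\tau_k^2\ge c\lambda_1(\Sigma)$.*

(ii) *For every response and every $\gamma>0$,*
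$$
P\bigl\{|\widehat{\mathcal M}_\gamma|\le C\gamma^{-2}\lambda_1(\Sigma)\bigr\}\ge1-2p\exp\{-\lfloor n/2\rfloor\gamma^2/8\}.
$$

**Remark 3.** With $\gamma\asymp n^{-\kappa}$, part (ii) gives the model size bound of Li et al. (2012) without a regression model, a signal condition, or their conditions (M1) and (M2). Part (i) shows that $\lambda_1(\Sigma)$ is the correct order of $\sup_Y\sum_k\tau_k^2$ for each individual design.

The other part of screening theory does not extend in this way.

**Proposition 1.** *For every sufficiently large $p$, there is an exchangeable log-concave vector $X$ with $cI\preceq\operatorname{Cov}(X)\preceq CI$ and the following property. If*
$$
Y=p^{-1/2}(X_1+\cdots+X_p)+\varepsilon,
$$
*where $\varepsilon\sim N(0,1)$ is independent of $X$, then*
$$
\tau_k=0\quad\text{and}\quad\operatorname{corr}(X_k,Y)\ge cp^{-1/2}\qquad\text{for every }k.
$$

**Remark 4.** For this model, fix $p$ and let $n\to\infty$. At any threshold $n^{-\kappa}$ with $\kappa<1/2$, RRCS returns the empty set with probability tending to one, although every predictor is active. The vector $(X,Y)$ is itself log-concave. Thus Theorem 1 cannot be proved by comparing entries.

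## 4. Examples

The first two examples show that both directions of Theorem 1 can fail by a factor of order $p$ without (C1). The third shows that Theorem 2 does not follow from the Poincaré inequality alone. Throughout, $G_0,G_1,\ldots$ are standard normal, and all the generating variables are independent.

**Example 1.** Let $X_k=\xi(\eta_k-1)$, where $\xi$ is a random sign and the $\eta_k$ are standard exponential. Then $\Sigma=I$. Conditioning on $(\xi,\xi')$ gives $T_{kl}=(1-6e^{-2})^2/2$ for $k\ne l$, so $\lambda_1(T)\ge cp$.

**Example 2.** Let $X_k=(G_k+\sqrt p\,\xi)/\sqrt2$, where $\xi$ equals each of $\pm1$ with probability $1/(2p)$ and is zero otherwise. Then $\lambda_1(\Sigma)=(p+1)/2$. However, $|T_{kl}|\le P(\xi\ne\xi')\le2/p$ for $k\ne l$, so $\lambda_1(T)\le3$.

**Example 3.** Let $b=\tanh(G_0)/2$ and $X_k=G_k+bp^{-1/2}\sin(\sqrt p\,G_k)$. This vector is a 2-Lipschitz image of a standard normal vector, so it satisfies dimension-free Poincaré and logarithmic Sobolev inequalities. Also $\operatorname{Var}X_k\to1$. As $p\to\infty$,
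$$
E\{\cos(\sqrt p\,X_k)\mid G_0\}\longrightarrow\frac1{2\pi}\int_0^{2\pi}\cos(t+b\sin t)\,dt,
$$
which is not constant in $b$. Hence $\sum_k\cos(\sqrt p\,X_k)$ has variance of order $p^2$.

## 5. Concluding remarks

For log-concave designs, passing from values to ranks preserves every unitarily invariant norm of the correlation matrix up to a constant factor. This is enough to control the size of the model selected by RRCS, but not to ensure that it contains the active predictors.

We have not optimized the constants, and the lower one obtained below is very small. It would be interesting to know how close the best constants are to the elliptical values $2/\pi$ and $1$. We also do not know whether the lower bound in Theorem 3(i) can always be attained by a linear response.

## Appendix: Proofs of theorems

### A.1. Preliminaries

Under (C1), write $X_k=\theta_k^TZ$, where the $\theta_k\in\mathbb R^r$ are unit vectors and $Z$ is log-concave with mean zero and identity covariance. Let $\mu$ be the law of $Z$. Then $\Sigma_{kl}=\theta_k^T\theta_l$, and $\Sigma$ has the same nonzero eigenvalues as $\Theta=\sum_k\theta_k\theta_k^T$. We use four facts.

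**(F1)** There is a universal $K\ge1$ such that
$$\operatorname{Var}h(Z)\le KE|\nabla h(Z)|^2$$
for every such $Z$ and every locally Lipschitz $h\in L^2(\mu)$. This is the KLS theorem [Bizeul, Klartag and Lehec (2026), Theorem 1.1].

**(F2)** A log-concave density $\pi$ on $\mathbb R$ with mean zero and variance one satisfies $\pi\le1$ [Lovász and Vempala (2007), Lemma 5.5]. Being unimodal, it has total variation at most 2. It gives mass at least $3/4$ to $[-2,2]$, so $\int\pi^2\ge9/64$. For the same reason, the interval $\{\pi\ge1/8\}$ has mass at least $1/4$, and hence length at least $1/4$.

**(F3)** If $A,Q\succeq0$ and $Q_{kk}\le q$ for all $k$, then $\|A\circ Q\|_{(d)}\le q\|A\|_{(d)}$ [cf. Bapat and Sunder (1985)]. Indeed, let $A_1$ be the positive part of $A-\lambda_d(A)I$. The Schur product theorem gives $A\circ Q\preceq A_1\circ Q+q\lambda_d(A)I$, and $\operatorname{tr}A_1+d\lambda_d(A)=\|A\|_{(d)}$.

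**(F4)** For a square integrable random vector $u$, put $N_d(u)=\|\operatorname{Cov}(u)\|_{(d)}^{1/2}$. This is a seminorm, since it is the supremum of $\{E|P(u-Eu)|^2\}^{1/2}$ over orthogonal projections $P$ of rank at most $d$. If $g_1,\ldots,g_d$ are centered and orthonormal, then
$$\sum_{i,k}\operatorname{Cov}(u_k,g_i)^2\le N_d(u)^2,$$
because the regression of $u$ on the $g_i$ has a covariance matrix of rank at most $d$ that is dominated by $\operatorname{Cov}(u)$.

### A.2. Proof of Theorem 2

Norms of functions are taken in $L^2(\mu)$ unless indicated otherwise.

**Lemma 1.** *Suppose that $r\ge2$ and that $\mu$ has a smooth positive density $\rho$. For a unit vector $\theta$ and $g\in C_c^\infty(\mathbb R^r)$, define*
$$
G(t)=\int_{\theta^Tz=t}g\rho,
$$
*where the integral is with respect to Lebesgue measure on the hyperplane. Then*
$$
\int_{\mathbb R}|G'(t)|\,dt\le C(\|g\|+\|\nabla g\|).
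$$

*Proof.* It suffices to treat $g\ge0$. The general case follows by applying that case to mollifications of the positive and negative parts of $g$ and passing to the limit.

Let $\pi$ be the density of $\theta^TZ$. Fix $b$ with $\pi(b)\ge1/8$, let $t\ne b$, and put $\ell=|b-t|$. Let $(\xi_0,\xi_1)$ be the optimal quadratic coupling of the conditional laws of $Z$ given $\theta^TZ=t$ and given $\theta^TZ=b$. Set
$$
\xi_s=(1-s)\xi_0+s\xi_1,\qquad t_s=(1-s)t+sb,\qquad D^2=E|\xi_1-\xi_0|^2.
$$

*Step 1: a density bound.* Let $\rho_s$ be the density of $\xi_s$ on the hyperplane $\theta^Tz=t_s$. Identify the parallel hyperplanes by translation. The optimal map is the gradient of a convex function, so its Jacobian matrix $H$ is positive semidefinite almost everywhere. The change of variables formula of McCann (1997), together with $\det\{(1-s)I+sH\}\ge(\det H)^s$, gives
$$\rho_s(\xi_s)\le\rho_0(\xi_0)^{1-s}\rho_1(\xi_1)^s.$$
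Since $\rho$ is log-concave and $\pi\le1$, it follows that
$$
\rho_s\le\frac{\rho}{\pi(t)^{1-s}\pi(b)^s}\le\frac{8\rho}{\pi(t)}. \tag{A.1}
$$

*Step 2: the length of the transport.* Let $\nu_0$ and $\nu_1$ be the laws of $\xi_U$ for an independent $U$, uniform on $[0,1/2]$ and on $[1/2,1]$ respectively. By (A.1), both have density at most $16/\{\pi(t)\ell\}$ with respect to $\mu$.

Peyre (2018, Theorem 1) proves that the quadratic Wasserstein distance satisfies
$$
W_2(\mu,\nu)\le2\sup\Bigl\{\int h\,d(\nu-\mu):\|\nabla h\|\le1\Bigr\}.
$$
By (F1), the right side is at most $2\sqrt K\|d\nu/d\mu\|$. Thus $W_2(\mu,\nu_i)\le8[K/\{\pi(t)\ell\}]^{1/2}$ for $i=0,1$.

The coupling $(\xi_i,\xi_U)$ shows that the law of $\xi_i$ is within $W_2$ distance $D/\sqrt{12}$ of $\nu_i$. The laws of $\xi_0$ and $\xi_1$ are at distance exactly $D$. The triangle inequality gives
$$D\le D/\sqrt3+16[K/\{\pi(t)\ell\}]^{1/2},$$
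and therefore
$$
\pi(t)D^2\le C/\ell. \tag{A.2}
$$

*Step 3: a one-sided derivative bound.* By (A.1) and $g\ge0$,
$$
G(t_s)\ge\pi(t)^{1-s}\pi(b)^sEg(\xi_s),
$$
with equality at $s=0$. Differentiating at $s=0+$ yields
$$
(b-t)G'(t)\ge-G(t)\log8-\pi(t)E\{|\nabla g(\xi_0)||\xi_1-\xi_0|\}.
$$
Put $\Gamma(t)^2=\int_{\theta^Tz=t}|\nabla g|^2\rho$. The Cauchy–Schwarz inequality and (A.2) give
$$
-\operatorname{sgn}(b-t)G'(t)\le C\{\ell^{-1}G(t)+\ell^{-3/2}\Gamma(t)\}. \tag{A.3}
$$
Since $\int G\le\|g\|$ and $\int\Gamma^2=\|\nabla g\|^2$, the right side of (A.3) has integral at most $C(\|g\|+\|\nabla g\|)$ over $\{t:|t-b|\ge1/12\}$.

*Step 4: conclusion.* By (F2), choose an interval $[b_-,b_+]$ of length $1/4$ on which $\pi\ge1/8$. Its middle third contains a point $a$ with $G(a)\le12\|g\|$. Because $G$ has compact support,
$$
\int|G'|=2G(a)+2\int_{-\infty}^a(G')_-+2\int_a^\infty(G')_+.
$$
Apply (A.3) with $b=b_+$ in the first integral on the right and with $b=b_-$ in the second. ∎

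*Proof of Theorem 2.* We may assume $r\ge2$ by appending an independent normal coordinate to $Z$. We may also assume that $\rho$ is smooth and positive. Indeed, for an independent standard normal vector $\zeta$, the law of $(Z+\epsilon\zeta)/\sqrt{1+\epsilon^2}$ has these properties, gives the same $\Sigma$, and tends to $\mu$ in total variation. The conclusion passes to the limit because the set of correlation matrices is compact.

Let $L\phi=\rho^{-1}\operatorname{div}(\rho\nabla\phi)$ for $\phi\in C_c^\infty$. The functions $L\phi$ are dense among the centered functions in $L^2(\mu)$ [Cordero-Erausquin, Fradelizi and Maurey (2004), Lemma 3]. With $V=-\log\rho$ and the Hilbert–Schmidt norm on matrices, Bochner's identity reads
$$
\|L\phi\|^2=\|\nabla^2\phi\|^2+\int\nabla\phi^T(\nabla^2V)\nabla\phi\,d\mu.
$$
The last term is nonnegative. Integration by parts and (F1) give $\|\nabla\phi\|^2\le K\|L\phi\|^2$. Let $\mathcal D\phi$ be the $(r+1)\times r$ matrix obtained by stacking $\nabla\phi^T$ on $\nabla^2\phi$. Then
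$$
\|\mathcal D\phi\|^2\le(1+K)\|L\phi\|^2. \tag{A.4}
$$

Write $G_{k,g}$ for the function in Lemma 1 with $\theta=\theta_k$. That lemma and the Riesz representation theorem provide $U_k\in L^2(\mu;\mathbb R^{r+1})$, with $\|U_k\|\le C$, such that
$$
\int f_kG_{k,g}'\,dt=\int U_k^T\binom{g}{\nabla g}\,d\mu,\qquad g\in C_c^\infty.
$$
Take $g=\theta_k^T\nabla\phi$. On each hyperplane orthogonal to $\theta_k$, the tangential part of $\operatorname{div}(\rho\nabla\phi)$ integrates to zero. Hence
$$
E\{f_k(X_k)L\phi(Z)\}=\int f_kG_{k,g}'\,dt=\int U_k^T(\mathcal D\phi)\theta_k\,d\mu.
$$
Set $Q^0_{kl}=\int U_k^TU_l\,d\mu$. For $a\in\mathbb R^p$,
$$
E\Bigl\{\sum_ka_kf_k(X_k)L\phi(Z)\Bigr\}
\le\Bigl\|\sum_ka_kU_k\theta_k^T\Bigr\|\,\|\mathcal D\phi\|
=\{a^T(\Sigma\circ Q^0)a\}^{1/2}\|\mathcal D\phi\|.
$$
By (A.4) and density, $\Sigma_f\preceq(1+K)\Sigma\circ Q^0$. The diagonal of $Q^0$ is bounded by a universal constant. Increasing the diagonal entries to that constant and normalizing gives $Q$. The last assertion follows from (F3). ∎

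### A.3. Proof of Theorem 1

The vector $(X-X')/\sqrt2$ satisfies (C1) and has correlation matrix $\Sigma$. Theorem 2 with $f_k=\operatorname{sgn}$ therefore gives the upper bound. The middle inequality is (2.1). It remains to bound $\|S\|_{(d)}$ from below.

Write $F(X)=(F_k(X_k))_k$, so that $N_d\{F(X)\}^2=\|S\|_{(d)}/12$, and put $\pi_k=F_k'$. Let $y_k\in\mathbb R^r$ be any vectors and $\psi_k$ any Lipschitz functions. By (F1), the covariance matrix of the variables $\psi_k(y_k^TZ)$ is dominated by the matrix with entries $K\,y_k^Ty_l\,E\{\psi_k'(y_k^TZ)\psi_l'(y_l^TZ)\}$. Hence (F3) gives
$$
N_d\{(\psi_k(y_k^TZ))_k\}^2\le K\max_kE\psi_k'(y_k^TZ)^2\,\Bigl\|\sum_ky_ky_k^T\Bigr\|_{(d)}. \tag{A.5}
$$

The next lemma handles diffuse correlations. It uses the familiar device of applying the Poincaré inequality twice [see, e.g., Bobkov, Götze and Sambale (2019)].

**Lemma 2.** *Under (C1),*
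$$
N_d\{F(X)\}\ge\tfrac1{16}\|\Sigma\|_{(d)}^{1/2}-128K^2\|\Sigma\circ\Sigma\|_{(d)}^{1/2}.
$$

*Proof.* Let $\epsilon=1/(256K)$, and let $\psi_k$ be the convolution of $F_k$ with the uniform density on $[-\epsilon,\epsilon]$. By (F2),
$$
0\le\psi_k'\le1,\qquad|\psi_k''|\le\frac1{2\epsilon},\qquad\int|\psi_k'-\pi_k|\le\epsilon.
$$
Consequently $c_k=E\psi_k'(X_k)\ge9/64-\epsilon\ge1/8$. Decompose
$$
F_k(X_k)=c_kX_k+u_k+v_k,\qquad u_k=\psi_k(X_k)-c_kX_k,\qquad v_k=(F_k-\psi_k)(X_k).
$$
By (F3), $N_d\{(c_kX_k)_k\}\ge\|\Sigma\|_{(d)}^{1/2}/8$. By (A.5),
$$N_d(v)\le(K\epsilon)^{1/2}\|\Sigma\|_{(d)}^{1/2}=\|\Sigma\|_{(d)}^{1/2}/16.$$

As a function of $Z$, the sum $h=\sum_ka_ku_k$ has $E\nabla h=0$. Applying (F1) to $h$ and then to its partial derivatives gives
$$
\operatorname{Var}h\le K^2E\Bigl\|\sum_ka_k\psi_k''(X_k)\theta_k\theta_k^T\Bigr\|_{HS}^2
=K^2\sum_{k,l}a_ka_l\Sigma_{kl}^2E\{\psi_k''(X_k)\psi_l''(X_l)\}.
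$$
Thus (F3) gives $N_d(u)\le\{K/(2\epsilon)\}\|\Sigma\circ\Sigma\|_{(d)}^{1/2}$. The triangle inequality for $N_d$ finishes the proof. ∎

The opposite situation is that the leading eigenvalues carry a fixed fraction of the trace.

**Lemma 3.** *For each $\delta\in(0,1)$, there is $c(\delta)>0$ such that, under (C1) and for every $m\ge1$,*
$$
\|\Sigma\|_{(m)}\ge\delta p\quad\Longrightarrow\quad\|S\|_{(m)}\ge c(\delta)p.
$$

*Proof.* We first show that, for every $j\ge1$ and a universal $c_0>0$,
$$
c_0\|\Sigma\|_{(j)}\le\|S\|_{(j)}+j\lambda_{j+1}(\Sigma). \tag{A.6}
$$
Let $y_k$ be the projection of $\theta_k$ on the span of the leading $\min(j,r)$ eigenvectors of $\Theta$, and put $W_k=y_k^TZ$. Then $\sum_k|y_k|^2=\|\Sigma\|_{(j)}$. Define
$$
w_k=F_k(X_k)-F_k(X_k-W_k).
$$
Monotonicity of $F_k$ gives $w_kW_k\ge0$.

By (F2), $\pi_k\ge1/8$ on an interval of length $1/4$. With probability at least $1/96$, $X_k$ lies in its middle third, and then $|w_k|\ge\min(|W_k|,1/12)/8$. If $y_k\ne0$, (F2) also gives $P(|W_k|\le|y_k|/400)\le1/200$. Since $|y_k|\le1$, these two bounds imply $E(w_kW_k)\ge c|y_k|^2$.

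The $W_k$ are linear combinations of the same $\min(j,r)$ orthonormal coordinates of $Z$. By (F4) and the Cauchy–Schwarz inequality,
$$
c\|\Sigma\|_{(j)}\le\sum_kE(w_kW_k)\le N_j(w)\|\Sigma\|_{(j)}^{1/2}.
$$
Apply (A.5) to the functions $F_k$ and the vectors $\theta_k-y_k$ to obtain
$$N_j(w)\le N_j\{F(X)\}+\{Kj\lambda_{j+1}(\Sigma)\}^{1/2}.$$
This proves (A.6).

Now let $M=\lceil4/(c_0\delta)\rceil$ and $j_i=2^im$. Since
$$
j_i\lambda_{j_i+1}(\Sigma)\le2\sum_{j_{i-1}<l\le j_i}\lambda_l(\Sigma)
$$
and $\operatorname{tr}\Sigma=p$, some $1\le i\le M$ satisfies $j_i\lambda_{j_i+1}(\Sigma)\le2p/M\le c_0\delta p/2$. For this $i$, (A.6) gives $\|S\|_{(j_i)}\ge c_0\delta p/2$. Finally, $\|S\|_{(m)}\ge2^{-M}\|S\|_{(j_i)}$. ∎

*Completion of the proof.* A subscript $J$ denotes restriction to the indices in $J$. Lemmas 2 and 3 apply to every subvector $X_J$, and $\|S_J\|_{(m)}\le\|S\|_{(m)}$.

Fix $d$, and put $\Lambda=\|\Sigma\|_{(d)}$ and $\lambda=\Lambda/d$. Write $\Sigma=A+B$, where $A$ consists of the leading $d$ terms of the spectral decomposition. Then $A,B\succeq0$, $\operatorname{rank}A\le d$ and $\lambda_1(B)\le\lambda$. Let $\delta\in(0,1/4)$ be a universal constant, to be chosen below.

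We define two sets of indices. Let $J_1=\{k:A_{kk}\ge\delta\}$. To define $J_2$, start with all indices and repeatedly delete any $k$ for which the sum of $B_{kl}^2$ over the remaining $l$, including $l=k$, is less than $\delta\lambda$. Let $J_2$ be the set left when no deletion is possible. It satisfies
$$
\operatorname{tr}(B_{J_2}^2)\ge\delta\lambda|J_2|. \tag{A.7}
$$

*Case 1: $|J_1|\ge\delta\Lambda$.* We have $\|\Sigma_{J_1}\|_{(d)}\ge\operatorname{tr}A_{J_1}\ge\delta|J_1|$. Lemma 3 gives $\|S\|_{(d)}\ge c(\delta)\delta\Lambda$.

*Case 2: $|J_2|\ge\delta\Lambda$.* Let $m=\lceil2|J_2|/(\delta\lambda)\rceil$, so that $d\le m\le3|J_2|/(\delta\lambda)$. Since $\operatorname{tr}B_{J_2}\le|J_2|$, we have $\lambda_{m+1}(B_{J_2})\le\delta\lambda/2$. Hence
$$
\operatorname{tr}(B_{J_2}^2)\le\lambda\|B_{J_2}\|_{(m)}+\delta\lambda|J_2|/2.
$$
Together with (A.7), this gives $\|\Sigma_{J_2}\|_{(m)}\ge\delta|J_2|/2$. By Lemma 3,
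$$
\|S\|_{(d)}\ge\frac dm\|S\|_{(m)}\ge c(\delta/2)\,\delta\Lambda/3.
$$

*Case 3: both sets have fewer than $\delta\Lambda$ elements.* Let $J$ be the complement of $J_1\cup J_2$. Removing one term $\theta_k\theta_k^T$ from $\Theta$ lowers its Ky Fan norm by at most one. Thus $\|\Sigma_J\|_{(d)}\ge\Lambda/2$.

Order $J$ by time of deletion, and let $R$ be the upper triangular part of $B_J\circ B_J$, including the diagonal. Its row sums are at most $\delta\lambda$. Its column sums are at most $\max_l(B^2)_{ll}\le\lambda$. By the Schur test, $R$ has operator norm at most $\sqrt\delta\lambda$. Since $0\le B_J\circ B_J\le R+R^T$ entrywise,
$$
\|B_J\circ B_J\|_{(d)}\le2\sqrt\delta\,\Lambda.
$$
This is the standard eigenvalue bound for degenerate graphs; compare Hayes (2006).

Moreover, $A_{kk}<\delta$ on $J$ and $A+2B\preceq2\Sigma$. The identity $\Sigma\circ\Sigma=A\circ(A+2B)+B\circ B$ and (F3) now give
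$$
\|\Sigma_J\circ\Sigma_J\|_{(d)}\le(2\delta+2\sqrt\delta)\Lambda\le4\sqrt\delta\,\Lambda.
$$
Lemma 2, applied to $X_J$, yields
$$
\{\|S\|_{(d)}/12\}^{1/2}\ge\Bigl(\frac1{16\sqrt2}-256K^2\delta^{1/4}\Bigr)\Lambda^{1/2}.
$$
Choose $\delta$ so that the factor in parentheses is at least $1/32$. In all three cases, $\|S\|_{(d)}\ge c\Lambda$. ∎

### A.4. Proof of Theorem 3

Let $\tau=(\tau_1,\ldots,\tau_p)^T$. By the Cauchy–Schwarz inequality,
$$
|\tau|^2=E\Bigl\{\operatorname{sgn}(Y-Y')\sum_k\tau_k\operatorname{sgn}(X_k-X_k')\Bigr\}\le(\tau^TT\tau)^{1/2}.
$$
Thus $|\tau|^2\le\lambda_1(T)\le C\lambda_1(\Sigma)$.

For the converse, let $a$ be a leading unit eigenvector of $S$, and set $h=\sum_ka_k\{2F_k(X_k)-1\}$. Then $Eh=0$, and $Eh^2\ge c\lambda_1(\Sigma)$ by Theorem 1. As a function of $Z$, $h$ satisfies $|\nabla h|^2\le4\lambda_1(\Sigma)$. Applying (F1) to $h^2$ gives
$$
Eh^4\le(Eh^2)^2+16K\lambda_1(\Sigma)Eh^2\le C(Eh^2)^2.
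$$
Hölder's inequality then gives $E|h|\ge c\lambda_1(\Sigma)^{1/2}$. For $Y=1\{h>0\}$, we have $\tau_k=2E[Y\{2F_k(X_k)-1\}]$. Therefore $|\tau|\ge a^T\tau=E|h|$, which proves (i).

The inequality of Hoeffding (1963) for U-statistics gives
$$
P(|\hat\tau_k-\tau_k|>\gamma/2)\le2\exp\{-\lfloor n/2\rfloor\gamma^2/8\}.
$$
Outside the union of these $p$ events, every selected $k$ has $|\tau_k|>\gamma/2$. At most $4|\tau|^2/\gamma^2$ indices have this property, which proves (ii). ∎

### A.5. Proof of Proposition 1

Under $P_0$, let the $X_k$ be independent with density $2x$ on $(0,1)$. Put
$$
H_1=p^{-1/2}\sum_k(X_k-2/3),\qquad H_2=p^{-1/2}\sum_k(X_k^2-1/2).
$$
For $M\ge0$, define $dP_M\propto\exp(-M|H_1+H_2|)\,dP_0$. Up to a constant, the negative log-density of $P_M$ is the maximum of the two functions
$$-\sum_k\log x_k\pm M(H_1+H_2).$$
Both have Hessian at least $(1-2M/\sqrt p)I$. Hence $P_M$ is exchangeable, and it is log-concave when $p\ge4M^2$.

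Let $W=p^{-1/2}\sum_k\operatorname{sgn}(X_k-X_k')$ and $\varphi(t)=E\operatorname{sgn}(t+\varepsilon-\varepsilon')$. The function $\varphi$ is odd, bounded, continuous and strictly increasing. By exchangeability,
$$
\sqrt p\,\tau_k=E_M\{W\varphi(H_1-H_1')\}.
$$
This is continuous in $M$. It is positive at $M=0$, because $X_k-X_k'$ is then symmetric and independent of the other differences.

Under $P_0\otimes P_0$, the vector $(H_1,H_2,H_1',H_2',W)$ converges to a centered normal vector as $p\to\infty$, and $W$ is bounded in $L^2$. Since $E_0\{\operatorname{sgn}(X_k-X_k')\mid X_k\}=2X_k^2-1$, the variable $W-2(H_2-H_2')$ is uncorrelated with the first four coordinates, and so is independent of them in the limit. The weights defining $P_M$ are bounded and continuous. For fixed $M$, it follows that
$$
\sqrt p\,\tau_k\longrightarrow2E_M^*\{(H_2-H_2')\varphi(H_1-H_1')\}, \tag{A.8}
$$
where $E_M^*$ refers to the normal limit law reweighted in the same way.

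Under the normal limit law, write $H_1=\alpha(H_1+H_2)+H_0$, with $H_0$ independent of $H_1+H_2$. The variable $H_0$ is nondegenerate, because $1,x,x^2$ are linearly independent. Reweighting leaves the law of $H_0$ unchanged and makes $H_1+H_2$ tend to zero in $L^2$ as $M\to\infty$. The right side of (A.8) therefore tends to
$$
-2E\{(H_0-H_0')\varphi(H_0-H_0')\}<0.
$$
Fix $M_*$ for which the right side of (A.8) is negative. For all large $p$, the intermediate value theorem gives $M\in(0,M_*)$ such that $P_M$ is log-concave and $\tau_k=0$ for every $k$.

By Jensen's inequality, the normalizing constant of $P_M$ is at least $\exp(-M_*E_0|H_1+H_2|)\ge c$. Hence $dP_M/dP_0\le C$. For a unit vector $a$, this gives $\operatorname{Var}_M(a^TX)\le C$. Under $P_0$, the variable $a^TX$ is log-concave with variance $1/18$, so its density is bounded by (F2). Its density under $P_M$ is then bounded as well, which gives $\operatorname{Var}_M(a^TX)\ge c$. Finally, exchangeability gives
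$$\operatorname{Cov}_M(X_k,Y)=p^{-1/2}\operatorname{Var}_M(H_1)\ge cp^{-1/2}.\qquad∎$$
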